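# Approximation schemes for packing splittable items with cardinality constraints on both items and bins

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the packing of splittable items into a given set of bins of arbitrary sizes. Every bin has its own bound on the number of parts it may hold, and every item has its own bound on the number of parts into which it may be split. The total number of parts may also be bounded, and every part may carry a header of a common size. The goal is to minimize the factor by which the bins must be enlarged.

We present a polynomial-time approximation scheme for this problem that satisfies all cardinality constraints exactly. It rests on a structural theorem: up to a factor of $1+\varepsilon$ in the sizes, *all* multisets of parts that fit into given bins are described by the paths of one graph of polynomial size. The same holds for the multisets that cover given items.

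The exponent of the running time is polynomial in $1/\varepsilon$. We show that polynomial growth is necessary under the Exponential Time Hypothesis, and that no efficient scheme (EPTAS) exists unless FPT = W[1]. Both lower bounds hold even if the only constraint is two parts per bin.

## 1 Introduction

We are given $n$ *items* of sizes $a_i>0$ and $m$ *bins* of sizes $b_j>0$. Items may be split, so a *packing* is a nonnegative matrix $(x_{ij})$ whose $i$th row sums to $a_i$. Its positive entries are the *parts*. For given positive integers $r_i$, $k_j$ and $P$, a packing must obey three kinds of *cardinality constraints*:

- item $i$ has at most $r_i$ parts;
- bin $j$ holds at most $k_j$ parts;
- there are at most $P$ parts altogether.

A part of size $x$ occupies space $x+\sigma$, where $\sigma\ge0$ is a given *header size*. The *stretch* of a packing is the smallest $\lambda$ such that the space occupied in every bin $j$ is at most $\lambda b_j$. We wish to minimize the stretch. All numbers are rational and belong to the input $I$, whose binary length is $|I|$.

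The problem originates in memory allocation. Chung et al. [6] modeled processors as items and memories with two ports as bins with $k_j=2$. In the general model, memories differ in size and in number of ports, and processors have a limited number of ports too.

A polynomial-time approximation scheme (PTAS) finds, for every fixed $\varepsilon>0$ and in polynomial time, a packing whose stretch is at most $1+\varepsilon$ times the optimum. In bin packing, such a scheme is called *dual*, since it enlarges the bins and does not add any. It is *efficient* (an EPTAS) if it runs in time $f(1/\varepsilon)|I|^{O(1)}$ for a computable function $f$.

Most earlier work concerns identical bins with a common bound $k$ and no other constraint. This case is strongly NP-hard for every fixed $k\ge2$ [6, 9]. Epstein, Levin and van Stee [8] gave an EPTAS for minimizing the number of bins when $k=o(n)$, and a dual PTAS for constant $k$. They asked for a dual PTAS for non-constant $k$. One is contained in the work of Jansen, Lassota and Maack [14], and Jaykrishnan and Levin [15] obtained a dual EPTAS. Chen et al. [5] gave an EPTAS for unsplittable items and bins of equal size. Headers and a bound on the total number of splits were studied, for identical bins, by Shachnai, Tamir and Yehezkely [19].

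Bins of different sizes correspond to uniformly related machines. For unsplittable items and no bounds $k_j$, there is a PTAS by Hochbaum and Shmoys [10] and an EPTAS by Jansen [12]. With bounds $k_j$, a 2-approximation follows from Saha and Srinivasan [17]. Bounds on the items alone were considered by Shachnai and Tamir [18], who gave a PTAS when these bounds are at most a constant, and by Krysta, Sanders and Vöcking [16]. Beaumont et al. [2] treated bounds on the bins alone, allowing one extra part per bin.

If all $k_j=1$ and $\sigma=0$, each item must be covered by at most $r_i$ whole bins. This is machine covering with cardinality constraints. Chakrabarty, Krishnaswamy and Kumar [3] gave a logarithmic approximation and a quasi-polynomial scheme for it, and asked for a PTAS. Without the bounds $r_i$, a PTAS is due to Azar and Epstein [1].

**Our results** We give a PTAS for the general problem, with running time $|I|^{\mathrm{poly}(1/\varepsilon)}$ (Theorem 2). No assumption is made on the sizes or the bounds, so the scheme applies to each of the special cases above with the stretch as objective.

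When both sides are constrained, the multiset of parts is unknown and must suit both sides at once. An algorithm that tests one given multiset is therefore not enough. We need a compact description of all good multisets. Convex descriptions cannot work: there are covering instances for which every convex set containing the feasible count vectors also contains an integer vector that misses the demands by a factor of $\Omega(\log n/\log\log n)$ [3].

Our main structural result (Theorem 1) is that a layered graph of polynomial size gives such a description, for any fixed accuracy and for either side. The PTAS searches the product of two such graphs. The same argument handles any fixed number of families of bins.

Finally, we show that the efficient schemes for identical bins do not extend to bins of different sizes unless FPT = W[1], even with two parts per bin. Under the Exponential Time Hypothesis (ETH), the exponent of the running time must grow polynomially in $1/\varepsilon$ (Theorem 3).

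We use several known ideas. Sweeping from large to small sizes through a layered graph goes back to [10, 1], and layered graphs also underlie the dual schemes of [8]. Lemma 6 is an earliest-deadline exchange argument, as in [11]. Guessing logarithmically many numbers with logarithmically many bits is familiar from [4], and storing older information less precisely from [7].

The new difficulty is that a bin or item with bound $k$ stays relevant for about $\log k$ scales. The sweep may thus face $\Theta(\log^2(n+m))$ kinds of unfinished objects, and it may not miscount a single part. We show that, for fixed $\varepsilon$, a memory of $O(\log(n+m))$ bits suffices.

Throughout, $\delta\le2^{-7}$ is a power of two. Constants hidden in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute.

## 2 Describing all feasible multisets of parts

### 2.1 Profiles and diagrams

Let $\theta_t=(1-\delta)^t$ for integers $t$. We call the index $t$ a *time*. We work with bounded functions $y:\mathbb Z\to[0,\infty)$ that vanish on negative times, and we compare them pointwise. Define
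$$\operatorname{vol}(y)=\sum_t\delta\theta_t\,y(t).$$
Let $S_t$ be the indicator function of $[t,\infty)$, so $\operatorname{vol}(S_t)=\theta_t$.

A *profile* is a nondecreasing integer-valued function of this kind, that is, a finite sum of functions $S_t$. It represents the multiset with $y(t)-y(t-1)$ parts of size $\theta_t$. Its volume is the total size of the parts, and $y\le k$ means that there are at most $k$ parts.

In this section the input is a set of at most $N$ *nodes*, where $N\ge2$. The nodes are either all bins or all items. Node $v$ has size $\theta_{s_v}$ with $0\le s_v\le T$, and an integer bound $1\le k_v\le N$. A *$\gamma$-solution* is a family of profiles $y_v\le k_v$ with
$$\operatorname{vol}(y_v)\le(1+\gamma)\theta_{s_v}\ \text{ for bins},\qquad \operatorname{vol}(y_v)\ge(1-\gamma)\theta_{s_v}\ \text{ for items}.$$
Its *sum* is $\sum_v y_v$. Bins offer room and items ask for it. Accordingly, we say that $Z$ *dominates* $Y$ if $Z\ge Y$ in the case of bins, and if $Z\le Y$ in the case of items.

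Consider a directed graph with a source and layers $0,\dots,T'$, whose vertices carry integer labels. A path from the source to the last layer spells a function $Z$, where $Z(t)$ is the label in layer $t$, and $Z(t)=Z(T')$ for $t>T'$. The graph is a *diagram* for the nodes if the following hold.

- **(D1)** The sum of every $0$-solution is dominated by the function of some path.
- **(D2)** From any path we can compute an $O(\delta)$-solution whose sum dominates the function of that path.

Our aim is to construct a diagram of polynomial size.

### 2.2 A modification to the input

Let $w$ be the smallest integer with $\theta_w\le\delta^3$. Let $L$ be the smallest power of two that is at least $\delta^{-1}\log_2(2N)$. Put $\kappa_j=\lfloor1/\theta_j\rfloor$. A node is *long* if its bound is at least $\kappa_{4w}$, and *short* otherwise.

**Lemma 1** *We may assume that the bound of every long node is $\kappa_j$ for some $4w\le j\le L$. After this change there are at most $N$ long nodes, the bounds sum to at most $N^2$, and all $s_v\le T+L$. Long nodes have $s_v\le T+2$.*

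**Proof** Consider a long node of size $\theta_s$ and bound $k$, and let $j$ be largest with $\kappa_j\le k$. Then $4w\le j\le L$. From $k+1\le\kappa_{j+1}\le(\kappa_j+1)/(1-\delta)$ we get $k\le(1+2\delta)\kappa_j$.

For a bin, reduce the bound to $\kappa_j$ and add $k-\kappa_j$ bins of size $\theta_{s+j}$ and bound 1. In a $0$-solution, each part beyond the $\kappa_j$ largest has size at most $\theta_s/(\kappa_j+1)\le\theta_{s+j}$, so these parts can move to the new bins. Conversely, the new bins have total size at most $2\delta\theta_s$, so merging them back preserves (D2).

For an item, reduce the bound to $\kappa_j$ and the size to $\theta_{s+2}$. In a $0$-solution, its $\kappa_j$ largest parts have total size at least $\theta_s/(1+2\delta)\ge\theta_{s+2}$. The converse is immediate. □

The *deadline* of a long node of size $\theta_s$ and bound $k=\kappa_j$ is $d=s+j-2w$. Thus $2w\le d-s\le L$, and
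$$k=\left\lfloor\frac{\theta_s}{\theta_{d+2w}}\right\rfloor,\qquad k\theta_{d+w}\ge\frac{\theta_s}{2\delta^3},\qquad k\theta_{d+3w}\le\delta^3\theta_s. \tag{1}$$
The long nodes with given $s$ and $d$ are identical, and they form the *cell* $(s,d)$. The cell is *alive* at time $\tau$ if $s\le\tau<d$. We set $T'=T+L+5w+2$.

### 2.3 Description of the sweep

A long node will be assembled from *pieces*. The piece of time $t$ is
$$\pi_t=S_t-S_{t+w}\ \text{ for bins},\qquad \pi_t=S_t\ \text{ for items}.$$
In both cases $(1-\delta^3)\theta_t\le\operatorname{vol}(\pi_t)\le\theta_t$. A piece of a bin expires after $w$ steps. This is what will free us from remembering how many parts the bin has already received.

A *level* is a multiple of $\delta^4$ in $[0,1]$. A *group* $g=(s_g,d_g,\ell_g)$ consists of a cell and a level. We omit subscripts when the group is clear. For distinct groups $f,g$ of the same level, write $f\sqsubset g$ if $[s_f,d_f]\subseteq[s_g,d_g]$, and let
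$$\Delta(f,g)=(s_f-s_g)+(d_g-d_f).$$

A *record* at time $\tau$ lists some alive groups. Each has an integer *multiplicity* $1\le\mu_g(\tau)\le N$ and a *balance* $\alpha_g(\tau)$. Balances are multiples of $\delta^4/L^2$ in $[0,2]$, and they estimate the fraction of a node that is still to be dealt with. The initial balance at level $\ell$ is
$$\alpha^0(\ell)=1-\ell+3\delta\ \text{ for bins},\qquad \alpha^0(\ell)=\max\{0,1-\ell-3\delta\}\ \text{ for items}.$$

At time $\tau$ we tolerate an error of $\eta_\tau=\delta(\gcd(\tau,L)/L)^2$ in each balance. Among $L$ consecutive times, one has $\gcd(\tau,L)=L$, and $L/2^{q+1}$ have $\gcd(\tau,L)=2^q<L$. Hence
$$\text{any $L$ consecutive values $\eta_\tau$ sum to at most $2\delta$.} \tag{2}$$

A *run* starts with the empty record and performs steps $\tau=0,\dots,T'$. Step $\tau$ consists of the following choices.

**(S1)** Every short node with $s_v=\tau$ contributes a profile $y\le k_v$ that is zero before $\tau$ and constant from $\tau+5w$ on. Its volume is at most $(1+\delta)\theta_\tau$ for bins, and at least $(1-\delta)\theta_\tau$ for items.

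**(S2)** Every long node with $s_v=\tau$ contributes a *head* $H$, which is a nonnegative integer combination of $\pi_\tau,\dots,\pi_{\tau+w-1}$. It chooses a level $\ell$ with $\operatorname{vol}(H)\le\ell\theta_\tau$ for bins, and $\operatorname{vol}(H)\ge\ell\theta_\tau$ for items. It then joins the group $(\tau,d_v,\ell)$. For a new group with $n_g>0$ members, put $\mu_g(\tau-1)=n_g$ and $\alpha_g(\tau)=\alpha^0(\ell)$.

**(S3)** Every group of the previous record with $d>\tau$ chooses a new balance and an integer $z\ge0$, where $z=0$ if $\tau<s+w$. It contributes $\mu_g(\tau-1)z\pi_\tau$. We require
$$\begin{aligned}\operatorname{vol}(z\pi_\tau)/\theta_s&\le\alpha_g(\tau-1)-\alpha_g(\tau)+\eta_\tau&&\text{for bins},\\ \operatorname{vol}(z\pi_\tau)/\theta_s&\ge\alpha_g(\tau-1)-\alpha_g(\tau)-\eta_\tau&&\text{for items}.\end{aligned}$$

**(S4)** Every group of the previous record with $d=\tau$ chooses a *tail*, which is a profile $R\le k$ that is zero before $d$ and constant from $d+3w$ on. It contributes $\mu_g(\tau-1)R$. The volume of $R$ is at most $\alpha_g(\tau-1)\theta_s$ for bins, and at least this amount for items.

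**(S5)** The groups of (S2) and (S3) receive new integer multiplicities. For bins, $\mu_g(\tau)=\mu_g(\tau-1)$. An item group with $\alpha_g(\tau)=0$ may be *completed*, in which case $\mu_g(\tau)=0$. Every item group that is not completed must satisfy $0\le\mu_g(\tau)\le\mu_g(\tau-1)\le\mu_g(\tau)+\Lambda_g(\tau)$, where
$$\Lambda_g(\tau)=\frac{\delta}{\theta_{s_g}}\sum_{f\sqsubset g,\ s_f=\tau}2^{-\Delta(f,g)}\mu_f(\tau)\theta_\tau .$$
The new record lists the groups with $\mu_g(\tau)>0$.

The *output* of the run is the sum of all contributions. Rule (S5) allows a run to forget some items. They will borrow parts from groups nested inside their own.

### 2.4 From a run to a solution

**Lemma 2** *From a run for bins we can compute an $O(\delta)$-solution whose sum is at least the output.*

**Proof** Short bins keep their profiles. For a long bin, let $h$ be the sum of its head, the functions $z\pi_\tau$ chosen by its group, and the tail of its group. These functions and the short profiles add up to the output.

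Adding the inequalities of (S2)–(S4) and using (2) gives $\operatorname{vol}(h)\le(1+5\delta)\theta_s$. For $t\ge d+w$ only the tail can be nonzero, so $h(t)\le k$. For $t<d+w$ we have $\delta\theta_th(t)\le2\theta_s$, and (1) gives $h(t)\le4\delta^2k$. Thus $h\le k$.

Replace each piece $\pi_t$ in $h$ by $S_t$, and take the pointwise minimum with $k$. The result is a profile between $h$ and $k$, of volume at most $(1+5\delta)\theta_s/(1-\delta^3)$. □

**Lemma 3** *From a run for items we can compute an $O(\delta)$-solution whose sum is at most the output.*

**Proof** Short items keep their profiles, and long items keep their heads. We treat each level $\ell$ separately.

For a nonempty group $g$, let $\mu_g^*=\mu_g(\tau-1)$ if it is completed or chooses a tail in step $\tau$. If neither ever happens, let $\mu_g^*=0$. Let $\beta_g$ be the sum of its functions $z\pi_\tau$ and its tail, if it has one. Multiplicities never increase, so $g$ contributes at least $\mu_g^*\beta_g$ apart from the heads. If $\mu_g^*>0$, then (S3), (S4) and (2) give
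$$\operatorname{vol}(\beta_g)\ge(1-\ell-5\delta)\theta_{s_g}.$$

Put $X_g=n_g\theta_{s_g}$ and $X_g^*=\mu_g^*\theta_{s_g}$. Define a matrix $\Gamma$ by $\Gamma_{gf}=\delta2^{-\Delta(f,g)}$ if $f\sqsubset g$, and $\Gamma_{gf}=0$ otherwise. Summing (S5) over all steps gives $X\le X^*+\Gamma X$. The matrix $\Gamma$ is nilpotent, and its column sums are at most $\delta\sum_{p,q\ge0}2^{-p-q}=4\delta$. Therefore
$$X\le MX^*,\qquad\text{where }M=\sum_{q\ge0}\Gamma^q .$$
The column sums of $M$ are at most $1/(1-4\delta)$, and $M_{gf}>0$ only if $f=g$ or $f\sqsubset g$.

Let $p_{gf}=M_{gf}X_f^*/(MX^*)_g$, so that $\sum_fp_{gf}=1$. Give each member of $g$ the nondecreasing function
$$B_g=(1-4\delta)\sum_fp_{gf}\frac{\theta_{s_g}}{\theta_{s_f}}\,\beta_f .$$
The total coefficient of $\beta_f$ over all items is at most $(1-4\delta)\sum_gM_{gf}\mu_f^*\le\mu_f^*$. Hence we do not exceed the output.

The function $B_g$ vanishes before $s_g+w$, so rounding it down pointwise loses volume at most $\delta^3\theta_{s_g}$. For a member of $g$ with head $H$, the profile $y=H+\lfloor B_g\rfloor$ therefore has volume at least $(1-10\delta)\theta_{s_g}$.

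It remains to enforce the bound $k$ of this item. If $p_{gf}>0$, then $d_f\le d_g$, so from time $d_g$ on $\beta_f$ increases only through its tail. By (1), the total increase of $(\theta_{s_g}/\theta_{s_f})\beta_f$ at these times is at most
$$\theta_{s_g}/\theta_{d_f+2w}\le\theta_{s_g}/\theta_{d_g+2w}<k+1 .$$
Thus $y$ has at most $k+2$ parts of size at most $\theta_{d_g}$.

Keep only the $k$ largest parts of $y$. If at least $\delta k$ parts are larger than $\theta_{d_g}$, the kept volume is at least $\delta k\theta_{d_g}\ge\theta_{s_g}$. Otherwise $y$ has at most $(1+2\delta)k$ parts, and we lose at most a $2\delta$ fraction of its volume. □

### 2.5 The structure of a feasible solution

Fix a $0$-solution. We may assume that each $y_v$ vanishes before $s_v$. For bins this is automatic. An item with a larger part can be given the profile $S_{s_v}$ instead.

A short node satisfies $k\theta_{s+5w}\le\delta^3\theta_s$. From time $s+5w$ on, we raise its profile to $k$ if it is a bin, and keep its profile constant if it is an item. The new profile dominates the old one and is allowed in (S1).

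Let $Y$ be the sum of the profiles of the long nodes. A *layout* gives every long node a head $H$ and a level $\ell$ as in (S2), and a *body*
$$B=\sum_{t\ge s+w}z(t)\pi_t$$
with real coefficients $z(t)\ge0$, subject to the following conditions.

- The sum of all heads and bodies dominates $Y$.
- $\operatorname{vol}(B)\le(1-\ell+\delta)\theta_s$ for bins, and $\operatorname{vol}(B)\ge(1-\ell-\delta)\theta_s$ for items.
- $\sum_{t\ge d}z(t)\pi_t\le k$.

We first choose the heads and levels, separately for the two sides, and then rearrange the bodies.

For each $s$, fix a list of the long bins of size $\theta_s$ in nondecreasing order of deadline. Let $A(s,\tau)$ be the total size of those with deadline greater than $\tau$. Define
$$U_s=\delta\max_{s'\le s-w}2^{s'-s}A(s',s+w),\qquad u_s=\max\{1,\lfloor U_s/\theta_s\rfloor\}.$$
These numbers depend only on the input.

**Lemma 4** *For bins, there is a layout in which, for all $s$ and all $\ell>0$, the bins of size $\theta_s$ and level at least $\ell$ form a prefix of their list, of length divisible by $u_s$.*

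**Proof** Using $S_t=\sum_{q\ge0}\pi_{t+qw}$, write each $y_v$ as a sum of pieces. The pieces of times before $s_v+w$ form the head, and the others form the body $B_v\le k_v$. Let $\ell_v$ be the smallest level allowed by the head. Then
$$\operatorname{vol}(B_v)\le V_v:=(1-\ell_v+\delta^4)\theta_{s_v}.$$

Suppose that $v$ precedes $v'$ in a list and $\ell_v<\ell_{v'}$. Then $k_v\le k_{v'}$ and $V_v>V_{v'}$. For $\xi\in[0,1]$ put $\xi'=(1-\xi)k_v/k_{v'}$. The quantity $\xi V_v+\xi'V_{v'}$ is at most $V_{v'}$ for $\xi=0$ and exceeds it for $\xi=1$. Choose $\xi$ so that it equals $V_{v'}$.

Swap the two heads and levels, and replace the two bodies by
$$\xi B_v+\xi'B_{v'}\qquad\text{and}\qquad(1-\xi)B_v+(1-\xi')B_{v'} .$$
These are bounded by $k_v$ and $k_{v'}$, and their volumes are at most $V_{v'}$ and $V_v$, respectively. After finitely many swaps the levels are nonincreasing along every list.

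Now, for every $s$, remove the first $u_s-1$ heads of the list and shift the others forward by $u_s-1$ positions. The last bins get empty heads. Redefine the levels by rounding the length of each prefix down to a multiple of $u_s$. No level increases. Each prefix shrinks by at most $u_s-1$, so the new level of a bin is at least the old level of its new head.

The removed heads have volume at most $U_s$. Spread their pieces evenly over the bodies of the bins counted in $A(s',s+w)$, where $s'$ attains the maximum in $U_s$. The times of these pieces are at least $s'+w$ and precede the deadlines of the receiving bins. Over all $s$, a bin of size $\theta_{s'}$ receives volume at most
$$\delta\theta_{s'}\sum_{s\ge s'+w}2^{s'-s}\le\delta\theta_{s'}/2 .$$
The sum of all heads and bodies is still $Y$, so we have a layout. □

**Lemma 5** *For items, there are heads and levels that extend to a layout, such that every layout extending them has the following property. If $v'$ has positive level, $s_v+w\le s_{v'}$ and $s_{v'}+w\le d_v$, then the pieces of $B_v$ with times in $[s_{v'}+w,d_{v'})$ have total volume less than $\theta_{s_{v'}}$.*

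**Proof** Let the *credit* of a piece $\pi_t$ in the head of an item of size $\theta_s$ be $\theta_{t-s}$ rounded down to a multiple of $\delta^4$. Since $\theta_{t-s}>\delta^3$, the credit is at least $(1-\delta)\theta_{t-s}$.

Consider layouts in which every level is the minimum of 1 and the total credit of the head. Splitting the profiles $y_v$ into heads and bodies gives such a layout. Indeed, if the head has volume $x\theta_s$, then $\ell\ge\min\{1,x\}-\delta$, and the body has volume at least $(1-\min\{1,x\})\theta_s$. Among these layouts take one with the fewest head pieces, and fix its heads and levels.

Suppose that the property fails for $v,v'$ in some extension. Let $\pi_t$ be a head piece of $v'$. Then $s_v+w\le t<d_v$ and $\theta_t\le\theta_{s_{v'}}$. Move this piece to $B_v$. In return, move pieces of total volume $\theta_t$ with times in $[s_{v'}+w,d_{v'})$ from $B_v$ to $B_{v'}$, fractionally if necessary.

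The volume of $B_v$ is unchanged. The level of $v'$, recomputed from its credit, drops by at most $\theta_t/\theta_{s_{v'}}$, and its body makes up for this. Each node receives pieces only of times before its deadline. We obtain a layout of the same kind with fewer head pieces, a contradiction. □

Fix the heads and levels given by Lemma 4 or Lemma 5. This determines the groups. Order the nonempty groups by deadline, breaking ties arbitrarily, and denote the order by $\prec$.

**Lemma 6** *The bodies can be chosen so that all members of a group $g$ have the same coefficients $z_g(t)$, and the following holds. If $g\prec g'$, $s_g+w\le t<d_g$ and $z_{g'}(t)>0$, then $z_g(t')=0$ for all $t<t'<d_{g'}$.*

**Proof** Average the bodies within each group. Then consider all nonnegative choices of coefficients that

- preserve the volume of every body,
- preserve $\sum_gn_gz_g(t)$ for every $t$, and
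- increase no coefficient $z_g(t)$ with $t\ge d_g$.

All these choices give layouts. Only finitely many coefficients can vary, so the choices form a nonempty compact set. On this set, maximize the quantities $\sum_tt\,z_g(t)\operatorname{vol}(\pi_t)$ lexicographically, starting with the last group in the order $\prec$.

If the claim fails for $g,g',t,t'$, move a small volume of pieces of time $t$ from $g'$ to $g$, and the same volume of pieces of time $t'$ from $g$ to $g'$. This stays in the set. It increases the quantity of $g'$ and affects no later group, a contradiction. □

We say that $g$ is *served* at time $t$ if $t<d_g$ and $z_g(t)>0$. By Lemma 6,
$$\text{among the groups served at any one time, at most one is ever served again.} \tag{3}$$

A group is *touched* at time $\tau$ if it was served at some time $t\le\tau$. An item group is also touched if its level is positive and $s_g+w\le\tau$. Define
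$$\varphi_\tau(s)=\max\bigl(\{\tau\}\cup\{d_g: g\text{ is touched at time }\tau,\ s_g\ge s\}\bigr).$$
This function is nonincreasing in $s$, and its values lie in $[\tau,\tau+L]$.

An alive cell $(s,d)$ with $s\le\tau-w$ is *fresh* if $d>\varphi_\tau(s)$, and *closed* if $d\le\varphi_\tau(s+w)-3w$. All other alive cells are *active*. A fresh cell contains no touched group. A closed cell remains closed as long as it is alive.

**Lemma 7** *At every time $\tau$ the following hold.*

*(a) If $g$ belongs to a closed cell, then the pieces of times after $\tau$ in its body have volume at most $2\delta^3\theta_{s_g}$. If $g$ is a group of bins, it is not served after $\tau$.*

*(b) There are at most $5wL$ active cells. They can be partitioned into at most $3w^2+w$ chains, in each of which the intervals $[s,d]$ are nested.*

**Proof** (a) There is a touched group $g'$ with $s_{g'}\ge s_g+w$ and $d_{g'}\ge d_g+3w$. The pieces of $g$ of times at least $d_{g'}$ sum to a function that is bounded by $k$ and vanishes before $d_g+3w$. By (1), their volume is at most $\delta^3\theta_{s_g}$.

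If $g'$ has been served by time $\tau$, then by Lemma 6 the group $g$ has no pieces of times in $(\tau,d_{g'})$. Otherwise $g'$ is an item group of positive level with $s_{g'}+w\le\tau<d_g$. By Lemma 5, those pieces then have volume less than $\theta_{s_{g'}}\le\delta^3\theta_{s_g}$.

(b) Alive cells have $\tau-L<s\le\tau$. At most $wL$ of them have $s>\tau-w$, and these form one chain for each $s$. For every other $s$ there are at most $\varphi_\tau(s)-\varphi_\tau(s+w)+3w$ active cells. The differences telescope in each residue class modulo $w$, so these numbers sum to at most $4wL$.

Classify the latter cells by $s\bmod w$ and $d\bmod 3w$. If $(s,d)$ and $(s',d')$ lie in one class and $s<s'$, then
$$d'\le\varphi_\tau(s')\le\varphi_\tau(s+w)<d+3w .$$
Hence $d'\le d$. Cells with equal $s$ are nested as well, so each class is a chain. □

### 2.6 Runs with short records

We now turn the layout into a run. The words served, fresh, closed and active keep the meaning given to them above.

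**Integral choices** For $t<d$, round $z_g(t)$ up for bins and down for items. Let $Q=\sum_{t\ge d}z_g(t)S_t$. For bins, the tail is $\min\{k,\lceil Q(t)\rceil\}$ before time $d+3w$, and $k$ from then on. For items, it is $\lfloor Q(\min\{t,d+3w\})\rfloor$. In both cases the new body dominates the old one.

Rounding the coefficients changes the volume by at most $\sum_{t\ge s+w}\theta_t\le\delta^2\theta_s$. Forming the tail changes it by at most $6\delta^3\theta_s$. Here $4\delta^3\theta_s$ accounts for replacing $\pi_t$ by $S_t$, and $\delta^3\theta_s$ each for rounding $Q$ and for the change from time $d+3w$ on.

For $s\le\tau<d$, let $F_g(\tau)\theta_s$ be the volume of the tail together with the rounded pieces of times after $\tau$. The errors above total at most $2\delta^2\theta_s$. Thus $F_g(s)\le1-\ell+2\delta$ for bins, and $F_g(s)\ge1-\ell-2\delta$ for items. By Lemma 7(a), $F_g(\tau)\le\delta$ in closed cells.

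**Balances** Let $G_g(\tau)=F_g(\tau)+\delta$ for bins, and $G_g(\tau)=\max\{0,F_g(\tau)-\delta\}$ for items. Define $\alpha_g(\tau)$ as follows.

1. If $g$ has not been served by time $\tau$, its balance is $\alpha^0(\ell)$. As an exception, such a group of bins has balance $\delta$ if its cell is closed.
2. Suppose that $g$ was most recently served at time $t_0\le\tau$ and will be served after $\tau$. Its balance is $G_g(\tau)$ rounded to a multiple of $\max\{\eta_{t_0},\dots,\eta_\tau\}$, upward for bins and downward for items.
3. From its last service on, the balance of a group of bins is the smallest positive multiple of $\delta$ that is at least $F_g(\tau)$. For items it is $G_g(\tau)$ rounded up to a multiple of $\delta$.

**Multiplicities** An item group is completed as soon as its balance is zero, and its remaining pieces are dropped.

Call a cell of items *mixed* if it contains an item of positive level. We forget items only in mixed cells. For a group of such a cell that is not completed, we obtain $\mu_g(\tau)$ by rounding $\mu_g(\tau-1)$ down to a multiple of the largest power of two not exceeding $\max\{1,\Lambda_g(\tau)\}$. This is well defined if the new groups are processed first, in increasing order of deadline.

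**Lemma 8** *These choices form a run whose output dominates the sum of the given $0$-solution. In closed cells, groups of bins have balance $\delta$, and groups of items are absent from the record.*

**Proof** Conditions (S1), (S2) and (S5) hold by construction. Domination is preserved, since forgetting items and dropping their pieces only decreases the output.

We check (S3) for bins. At a service time $\tau$, the cell was not closed at time $\tau-1$. Hence $\alpha_g(\tau-1)\ge G_g(\tau-1)$, while $\alpha_g(\tau)\le G_g(\tau)+\eta_\tau$. Since $G_g(\tau-1)-G_g(\tau)=\operatorname{vol}(z\pi_\tau)/\theta_s$, condition (S3) follows. At other times $z=0$. The balance can then increase only under rule 2, when $\eta_\tau$ becomes the new rounding unit, and the increase is at most $\eta_\tau$.

For items, at a service time we have $\alpha_g(\tau-1)\le G_g(\tau-1)$ and $\alpha_g(\tau)\ge G_g(\tau)-\eta_\tau$. Moreover, $G_g(\tau-1)-G_g(\tau)\le\operatorname{vol}(z\pi_\tau)/\theta_s$. At other times the balance decreases by at most $\eta_\tau$. Again (S3) follows.

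All three rules give $\alpha_g\ge F_g$ for bins and $\alpha_g\le F_g$ for items. At time $d-1$ this is (S4).

Finally, in a closed cell $F_g\le\delta$, and a group of bins has no further service. The rules then give balance $\delta$ for bins and $0$ for items. □

**Lemma 9** *For every $\tau$ we can compute from the input a set $\mathcal R_\tau$ of $N^{\mathrm{poly}(1/\delta)}$ records that contains the record of the above run at time $\tau$, whichever $0$-solution it was built from.*

**Proof** We describe the record by a string of $\mathrm{poly}(1/\delta)\cdot L$ bits, from which it can be recovered in polynomial time given the input and $\tau$. As $L=O(\delta^{-1}\log N)$, decoding all strings of this length and discarding malformed results gives $\mathcal R_\tau$. We use a self-delimiting code that spends $O(1+\log q)$ bits on a positive integer $q$.

First we write down $\varphi_\tau$ on $(\tau-L,\tau]$. It is monotone and takes at most $L+1$ values, so $O(L)$ bits suffice. This identifies the fresh, closed and active cells. For each group of an active cell, one bit tells whether it is in the record.

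*Balances.* The balances in fresh and closed cells are known. Under rules 1 and 3, a balance is a multiple of $\delta^4$ and needs $O(\log(1/\delta))$ bits.

Under rule 2, let $h=\tau-t_0+1\le L$. The interval $[t_0,\tau]$ contains a multiple of the largest power of two not exceeding $h$. Hence the balance is a multiple of a power of two that is at least $\delta(h/2L)^2$, and it needs $O(\log(1/\delta)+\log(L/h))$ bits. By (3), different groups under rule 2 have different values of $h$. Furthermore,
$$\sum_{h=1}^L\log(L/h)=\log(L^L/L!)=O(L).$$
Together with Lemma 7(b), this gives the required bound for the balances.

*Multiplicities of bins.* It suffices to give, for each $s$ and each $\ell>0$, the number of alive bins of size $\theta_s$ and level at least $\ell$. By Lemma 4, this number lies in a known set of at most
$$c_s=2+\frac{A(s,\tau)}{u_s\theta_s}\le N+2$$
values. We show that $\sum_s\log c_s\le\mathrm{poly}(1/\delta)\cdot L$. The indices $s>\tau-w$ contribute $O(w\log N)$, and those with $A(s,\tau)=0$ contribute $O(L)$.

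Let $s_1<\dots<s_q$ be the remaining indices in one residue class modulo $w$, and put $E_i=\max_{j\le i}2^{s_j}A(s_j,\tau)$. Since $s_i+w\le\tau$, for $i\ge2$ we have
$$u_{s_i}\theta_{s_i}\ge U_{s_i}/2\ge\delta\,2^{-s_i}E_{i-1}/2 .$$
Therefore $c_{s_i}\le(4/\delta)E_i/E_{i-1}$. Since $E_q/E_1\le2^LN$, the product of the $c_{s_i}$ is at most $(N+2)(4/\delta)^L2^LN$. Summing logarithms over the $w$ residue classes gives the bound.

*Multiplicities of items.* A fresh cell has only a group of level $0$, whose multiplicity is the size of the cell. Closed cells are absent. We use one bit per active cell to say whether it is mixed. If it is not, its only possible multiplicity is again the size of the cell.

For the mixed cells, fix a level and a chain from Lemma 7(b). Let $g_1\sqsubset\dots\sqsubset g_q$ be the corresponding groups in the record. Put $W_i=\mu_{g_i}(\tau)\theta_{s_{g_i}}$ and $\Delta_i=\Delta(g_{i-1},g_i)$. Multiplicities never increase, so in step $s_{g_{i-1}}$ we had
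$$\Lambda_{g_i}\ge\delta\,2^{-\Delta_i}W_{i-1}/\theta_{s_{g_i}} .$$
Let $D_i$ be the largest power of two not exceeding the maximum of 1 and the right-hand side. After that step the multiplicity of $g_i$ was divisible by $D_i$. Later roundings to multiples of powers of two preserve this.

We write down $\mu_{g_1}(\tau)$, followed by the positive integers $\mu_{g_i}(\tau)/D_i$ for $i\ge2$. The decoder can compute each $D_i$ from the preceding multiplicity. Each quotient is at most $(2/\delta)2^{\Delta_i}W_i/W_{i-1}$. Since $\sum_i\Delta_i\le L$ and $W_q/W_1\le N2^L$, the product of the quotients is at most $(2/\delta)^q4^LN$. Hence they need $O(q\log(1/\delta)+L)$ bits. Summing over all chains and levels completes the proof. □

### 2.7 Construction of the graph

**Theorem 1** *Let a set of at most $N$ bins, or of at most $N$ items, have sizes in $\{\theta_0,\dots,\theta_T\}$ and bounds at most $N$. A diagram for it can be constructed in time $\mathrm{poly}(T)\cdot N^{\mathrm{poly}(1/\delta)}$. The computation in (D2) takes time of the same form.*

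**Proof** Apply Lemma 1. Every contribution of step $\tau$ vanishes before $\tau$ and is constant from $\tau+5w$ on.

A vertex of layer $\tau$ consists of a record in $\mathcal R_\tau$ and a vector in $\{0,\dots,N^2\}^{5w+1}$. The vector holds the values, at times $\tau,\dots,\tau+5w$, of the sum of all contributions so far. Its first entry is the label of the vertex. The source has the empty record and the zero vector. Two vertices of consecutive layers are joined if some choices in (S1)–(S5) lead from the first to the second.

To test this, note that the second record determines all numbers $\Lambda_g(\tau)$. We go through the short nodes with $s_v=\tau$, the new long nodes cell by cell, and the groups of the first record, using dynamic programming. The state consists of the partial vector and the numbers of nodes of the current cell that have chosen each level. Condition (S5) for new groups is checked when their cell is finished. There are $N^{\mathrm{poly}(1/\delta)}$ states, and each node or group has $N^{\mathrm{poly}(1/\delta)}$ choices. We store one valid set of choices with every arc.

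Every path then gives a run and spells its output. Hence (D2) follows from Lemmas 2 and 3.

For (D1), take the run of Lemma 8. Its records belong to the sets $\mathcal R_\tau$ by Lemma 9. Its output is at most $\sum_vk_v\le N^2$. This follows from Lemma 2 for bins, and from domination for items. All contributions are nonnegative, so all its vectors are in range, and the run is a path of the graph. □

## 3 A polynomial time approximation scheme

We return to the problem of Section 1. A packing exists if and only if $n\le\min\{P,\sum_jk_j\}$, and we assume that this holds. Let $N=n+m$. Bounds $r_i$ and $k_j$ above $N$ can be reduced to $N$. The optimal stretch lies between
$$\lambda_{\min}=\frac{\max_ia_i+\sigma}{\sum_jb_j}\qquad\text{and}\qquad\lambda_{\max}=\frac{n(\max_ia_i+\sigma)}{\min_jb_j}.$$
The scheme is given in Figure 1. We call the parts in the profile of a bin *slots*.

> For every power $\lambda$ of $1+\delta$ in $[\lambda_{\min},(1+\delta)\lambda_{\max}]$, do the following.
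>
> 1. Multiply the bin sizes by $\lambda$. Then scale all sizes and $\sigma$ by a common factor, so that the largest of them is $1/4$.
> 2. Represent item $i$ by a node whose size is the largest $\theta_s\le(1-\delta)a_i$. Represent bin $j$ by a node whose size is the smallest $\theta_s\ge b_j/(1-\delta)$. The bounds are $r_i$ and $k_j$.
> 3. Construct a diagram for the items and a diagram for the bins, with the same last layer $T'$.
> 4. Let $\psi(t)$ be the largest integer with $\theta_{\psi(t)}\ge\theta_t+\sigma$. Look for a path in each diagram, spelling $Z$ for the items and $Z'$ for the bins, such that
> $$Z(t)\le\min\{P,\,Z'(\psi(t))\}\qquad\text{for }0\le t\le T'. \tag{4}$$
> 5. If such paths exist, compute the two solutions of (D2). For every $q$, place the $q$th largest part of the items in the $q$th largest slot.
> 6. Scale the parts of each item so that they sum to $a_i$, and merge parts of one item that share a bin.
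>
> Output the best packing found.

Figure 1: The PTAS.

**Lemma 10** *If $\lambda$ is at least the optimal stretch, then paths satisfying (4) exist. Any such paths give a packing of stretch at most $(1+O(\delta))\lambda$.*

**Proof** Take an optimal packing and round every part down to the nearest $\theta_t$. This gives a $0$-solution for the items, with sum $Y\le P$. For each rounded part $\theta_t$, give its bin a slot of size $\theta_{\psi(t)}\le(\theta_t+\sigma)/(1-\delta)$. This gives a $0$-solution for the bins, with sum $Y'$. As $\psi$ is nondecreasing, $Y(t)\le Y'(\psi(t))$ for all $t$. By (D1) there are paths with $Z\le Y$ and $Z'\ge Y'$, and they satisfy (4).

Conversely, let $Y\le Z$ and $Y'\ge Z'$ be the sums of the solutions in Step 5. Then $Y(t)\le\min\{P,Y'(\psi(t))\}$ for $t\le T'$. This extends to all $t$, because $Z$ is constant after $T'$ and $Y'$ is nondecreasing.

Hence there are at most $P$ parts. If the $q$th largest part has size $\theta_t$, then at least $q$ slots have size at least $\theta_t+\sigma$. So every part fits into its slot together with its header. The bounds $r_i$ and $k_j$ hold by the definition of a solution. The slots of each bin exceed its size after Step 1 by a factor of at most $1+O(\delta)$, and Step 6 enlarges parts by a factor of at most $1+O(\delta)$. □

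**Theorem 2** *Consider packing splittable items into given bins of arbitrary sizes, with arbitrary bounds $r_i$, $k_j$ and $P$, and a common header size $\sigma\ge0$. For every $0<\varepsilon\le1$ and every feasible input $I$, a packing whose stretch is at most $1+\varepsilon$ times the optimum can be found deterministically in time $|I|^{\mathrm{poly}(1/\varepsilon)}$.*

**Proof** Choose $\delta=\Theta(\varepsilon)$ small enough. The guarantee follows from Lemma 10.

The number of values $\lambda$ and the parameter $T$ are polynomial in $|I|$ and $1/\delta$. Step 4 is a reachability problem on pairs of vertices. When the first path advances to layer $t$, the second advances to layer $\psi(t)\le t$, and we compare their labels. While $\psi(t)<0$, the second path stays at the source, with label $0$. The running time now follows from Theorem 1. □

Suppose, more generally, that there are $q$ families of bins, for example memories and communication links. Every part must be assigned to one bin of each family, and it counts toward the space and the bound of each of these bins.

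**Corollary 1** *The problem with $q$ families of bins has an approximation scheme with running time $|I|^{q\cdot\mathrm{poly}(1/\varepsilon)}$.*

**Proof** Let $N$ count all items and bins. In an optimal packing, keep the assignment of the parts and regard their sizes as variables, fixing the total size in every item and every bin. A basic solution has at most $N$ positive parts. So the bounds can again be reduced to $N$. Now use one diagram for each family, and require (4) for each of them. Step 4 searches $(q+1)$-tuples of vertices, and Step 5 is carried out once per family. □

## 4 A lower bound on the running time

We reduce from UNARY BIN PACKING. Its input consists of positive integers $c_1,\dots,c_q$, $C$ and $p$, all written in unary. The question is whether the numbers $c_a$ can be colored with $p$ colors so that each color sums to at most $C$. Jansen, Kratsch, Marx and Schlotter [13] proved that this problem is W[1]-hard with parameter $p$. They also showed that, under ETH, inputs of length $N$ cannot be decided in time $f(p)N^{o(p/\log p)}$ for any computable $f$.

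**The network** We build a directed multigraph whose arcs join consecutive layers. It has a block of $c_a+1$ layers for each number $c_a$, followed by two further layers.

Each layer has one *carrier* of each color. A carrier sends $C$ parallel arcs to the carrier of its color in the next layer. The carriers of the last layer are called *sinks* instead.

The first layer of block $a$ also has a *source*. Each of the other $c_a$ layers of the block has one *copier* of each color. The source sends an arc to each copier of the next layer. A copier sends an arc to the carrier of its color in the next layer. Unless it is in the last layer of its block, it also sends an arc to the next copier of its color. Every layer has at most $2p$ vertices.

A marking of arcs is *valid* if the following hold.

- Every source has a marked outgoing arc.
- If the arc entering a copier is marked, then all arcs leaving it are marked.
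- Every carrier has at least as many marked outgoing arcs as marked incoming arcs.

A marked arc leaving the source of block $a$ forces $c_a$ marked arcs from copiers into carriers of one color. These accumulate along the carriers, and only $C$ arcs enter the sink. So a valid marking gives a feasible coloring. Conversely, a feasible coloring gives a valid marking with one marked arc per source, equality at every carrier, and no marked arc leaving a copier whose incoming arc is unmarked.

**Tokens** Each vertex receives as many *tokens* as it has incident arcs, with values in $\{0,1,2\}$. Each arc $e$ receives a *threshold* $t_e$.

A copier with two outgoing arcs has tokens $0,1,2$, and its outgoing arcs have thresholds 1 and 2. All other thresholds are 1, and all other tokens have value 0 or 1. A source has exactly one token of value 1. A sink has only zeros. Every remaining vertex has as many zeros as it has outgoing arcs.

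Every vertex must give one token to each incident arc. Suppose that arc $e$ gets the value $x$ from its start vertex and $x'$ from its end vertex. It is *satisfied* if $x<t_e$, or if $x=t_e$ and $x'=0$.

**Lemma 11** *All arcs can be satisfied simultaneously if and only if a feasible coloring exists.*

**Proof** Suppose that all arcs are satisfied, and mark those with $x=t_e$. A marked arc takes a zero from its end vertex. If it enters a copier with two outgoing arcs, the tokens 1 and 2 remain, and they must go to the arcs with thresholds 1 and 2, respectively. Both arcs are then marked. At every other vertex, each marked incoming arc and each unmarked outgoing arc uses a zero. Counting the zeros shows that the marking is valid.

Conversely, take the marking obtained from a feasible coloring. A copier with two outgoing arcs serves its incoming arc and its arcs of thresholds 1 and 2, in this order. It gives them $0,1,2$ if they are marked, and $2,0,1$ if they are not. A sink gives zeros. Every other vertex gives zeros to its marked incoming and unmarked outgoing arcs, and ones to the rest. All arcs are satisfied. □

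**Items and bins** Let $K=20p$. The $i$th vertex $v$ of layer $h$ has *base size*
$$\rho_v=K^{-2h}(1+i/K).$$
Each of its tokens, of value $x$, becomes an item of size $\rho_v+xK^{-2h-4}$. An arc $e=(u,u')$ leaving layer $h$ becomes a bin of size
$$\rho_u+t_eK^{-2h-4}+\rho_{u'},$$
which may hold two parts. There are no headers and no other constraints. The instance has polynomial binary length. There are exactly twice as many items as bins, so no packing splits an item.

**Lemma 12** *If all arcs can be satisfied, there is a packing of stretch at most $1$. If there is a packing of stretch at most $1+K^{-7}$, all arcs can be satisfied.*

**Proof** Consider the bin of an arc $e=(u,u')$ leaving layer $h$, and measure sizes in units of $K^{-2h}$. The bin has size less than $1.2$, so stretching it by $1+K^{-7}$ adds less than $K^{-6}$. If it holds tokens $x$ of $u$ and $x'$ of $u'$, then its load minus its size is
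$$(x-t_e)K^{-4}+x'K^{-6}.$$
This is at most $0$ if $e$ is satisfied, and at least $K^{-6}$ otherwise. The first claim follows.

For the second claim, it remains to show that the items of every vertex $v$ go to the bins of its incident arcs, one to each. We use induction in decreasing order of base size. Consider again the bin of $(u,u')$. Its stretched size is less than $\rho_u+\rho_{u'}+3K^{-4}$, which is less than $\rho_u+K^{-1}$.

- If $\rho_u<\rho_v$, then $\rho_v\ge\rho_u+K^{-1}$, and no item of $v$ fits.
- If $u=v$, at most one item of $v$ fits.
- If $\rho_u>\rho_v$, the bin already holds an item of $u$, so it takes at most one more item. If $\rho_{u'}>\rho_v$, that item belongs to $u'$. If $\rho_{u'}<\rho_v$, the free space is less than $\rho_{u'}+3K^{-4}<\rho_{u'}+K^{-3}\le\rho_v$.

So only the bins of arcs incident to $v$ can hold an item of $v$, and each holds at most one. There are as many such bins as items of $v$, which completes the induction. □

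**Theorem 3** *Consider packing splittable items into bins of arbitrary sizes, with at most two parts per bin, no headers and no other constraints. Minimizing the stretch has no EPTAS unless FPT = W[1]. Under ETH, it has no approximation scheme with running time $f(1/\varepsilon)\,|I|^{O(\varepsilon^{-1/8})}$ for any computable $f$.*

**Proof** By Lemmas 11 and 12, a scheme run with $\varepsilon=(20p)^{-7}$ decides UNARY BIN PACKING. An EPTAS would do so in fixed-parameter time. A scheme of the second kind would do so with exponent $O(p^{7/8})=o(p/\log p)$. □

## 5 Conclusions

We gave a PTAS for packing splittable items into given bins of arbitrary sizes, with simultaneous bounds on the parts per item, per bin and in total. Under ETH, the best possible exponent of its running time is $(1/\varepsilon)^{\Theta(1)}$.

Two questions remain. Our lower bound uses sizes whose ratios are exponentially large, and we do not know whether an EPTAS exists when these ratios are polynomially bounded. We also do not know whether a dual PTAS exists in this generality when the bins have costs and a cheapest sufficient subset of them must be chosen.
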